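# ASYMPTOTICALLY EXACT ERROR BOUNDS FOR TWO-LAYER SIGMOIDAL NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We approximate continuous functions on $[0,1]^d$ by networks with two hidden layers of $N$ units and an arbitrary sigmoidal function. The $L^1$ and $L^2$ errors are estimated by the modulus of continuity. For 1-Lipschitz functions and $N\ge d^{Cd}$, the estimate is
$$(1+o(1))\sqrt{\frac{e}{2\pi d}}\,(N^2\log N)^{-1/d},$$
where $o(1)\to0$ as $d\to\infty$, uniformly in $N$. For the step function, the constant $\sqrt{e/(2\pi)}$ is exact in $L^2$ and exact within the factor $\sqrt{2/\pi}$ in $L^1$. We also find the exact $L^2$ asymptotics when $N$ is superpolynomial but subexponential in $d$.

**Keywords:** neural networks, sigmoidal function, modulus of continuity, exact constant.

**Mathematics Subject Classification:** Primary 41A44, 41A63; Secondary 41A25, 92B20.

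## 1. INTRODUCTION

Nowak [15] assigned to every continuous function $f$ on $[0,1]^d$ a network $B_nf$ with $dn$ units in the first hidden layer and $n^d$ in the second. Assuming that the sigmoidal function $\sigma$ approaches its limits at a polynomial rate, he proved that
$$\|B_nf-f\|_{L^1}\le\omega_f\Big(\frac{\sqrt d}{n}\Big)+\|f\|_\infty\,\xi_n(\sigma),\qquad \xi_n(\sigma)\to0. \tag{1}$$
In terms of the width $N$, the modulus is taken at $\sqrt d\,N^{-1/d}$. An earlier construction with two sigmoidal layers is given in [9]. For the step function, the recent paper [10] places the error on Lipschitz functions between the orders $N^{-1}$ and $N^{-1/d}$.

Better rates are known for deeper networks. Shen, Yang and Zhang [16] obtained the $L^p$ error $131\sqrt d\,\omega_f\big((N^2\log_3(N+2))^{-1/d}\big)$ with 29 hidden ReLU layers of width $O(N)$. Nagler [14] reached the corresponding uniform rate for all Hölder classes, with bounded weights and constants polynomial in $d$. These rates are optimal in $N$, up to factors depending on $d$.

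The role of the dimension in $L^2$ was studied by Hsu, Sanford, Servedio and Vlatakis-Gkaragkounis [7]. By truncating Fourier series to a Euclidean ball, they found the width needed by one random ReLU layer up to a constant factor in the exponent. Related lower bounds appear in [19], and entropy estimates for Lipschitz classes in high dimension in [5]. To our knowledge, no earlier work gives upper and lower bounds for these network errors whose ratio tends to one.

Here we obtain such bounds for the networks of [15]. We remove the assumption on the tails of $\sigma$ and the second term of (1), and we pass from $L^1$ to $L^2$. For $d\ge3$, large $n$ and the same width $n^d$, the argument $\sqrt d/n$ is replaced by
$$\frac{C}{\sqrt d\;n^2(\log n)^{1/d}}.$$
In $L^2$, the constant in our estimate is asymptotically the best possible as $d\to\infty$.

## 2. PRELIMINARIES AND DEFINITIONS

We write $|x|$ for the Euclidean norm, which is also used in all Lipschitz conditions. The operator norm is $\|\cdot\|$ and the Hilbert–Schmidt norm is $\|\cdot\|_{HS}$. Logarithms are natural unless a base is shown. The letters $C,c$ denote positive absolute constants which may change from line to line. Null sets are ignored.

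Let $[n]=\{0,\dots,n-1\}$. An *$n$-cube* is a set $I_\alpha=(\alpha+[0,1)^d)/n$ with an integer vector $\alpha$. The volume $v_d$ of the unit ball satisfies $v_d^{1/d}\le\sqrt{2\pi e/d}$, and the ratio of the two sides tends to 1.

For $f\in\mathcal C([0,1]^d)$, let $\omega_f(t)=\sup_{|x-y|\le t}|f(x)-f(y)|$, and let $\bar\omega_f$ be the least concave majorant of $\omega_f$. Since $\omega_f(t)\le(1+t/\delta)\omega_f(\delta)$, we have $\bar\omega_f\le2\omega_f$.

**Definition 2.1.** A *sigmoidal function* is a non-decreasing map $\sigma\colon\mathbb R\to[0,1]$ with limits $0$ at $-\infty$ and $1$ at $+\infty$. The class $\mathcal N_\sigma(N)$ of *uniform two-layer networks of width $N$* consists of the functions
$$\Phi(x)=\sum_{j=1}^Na_j\,\sigma\Big(\theta_j+\sum_{i=1}^Nb_{ji}\,\sigma(\tau_i+w_i\cdot x)\Big).$$
The step function $\mathbf 1_{[0,\infty)}$ is denoted by $H$.

**Definition 2.2.** For a finite family $\mathcal A$ of half-spaces, $V(\mathcal A)$ is the span of their indicators and the constants. A *cell* over $\mathcal A$ is a set
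$$\{G_1=\dots=G_r=0,\ u\in I\},$$
where $G_1,\dots,G_r,u\in V(\mathcal A)$ and $I$ is an interval. The cell is *pure* if the condition on $u$ is absent.

The intersection of a cell with a pure cell is a cell. A cell remains a cell when $\mathcal A$ is enlarged.

**Definition 2.3.** Let $d\ge3$, and consider the grid formed by $0$ and the numbers $\pm d^{-4}(1+d^{-4})^i$, $i=0,1,\dots$. Take $U$ uniform on $[0,1]$. If $t\in[t',t'')$ for consecutive grid points $t',t''$, put $\rho(t)=t''$ when $t>t'+U(t''-t')$, and $\rho(t)=t'$ otherwise. We call $\rho$ a *random rounding*.

The function $\rho$ is non-decreasing and takes at most $d^C\log K$ values on $[-K,K]$ for $K\ge2$. Moreover,
$$\mathbb E\rho(t)=t,\qquad|\rho(t)-t|\le d^{-4}(1+|t|). \tag{2}$$

The *pseudo-dimension* of a class of functions is the VC dimension of the family of their subgraphs. Besides standard probabilistic inequalities, we use three published results.

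- **(A)** Let $P$ be an orthogonal projection of rank $m-r$ in $\mathbb R^m$, and let $0<\eta<1$. There is a set $Y$ of at least $\lfloor(1-\eta)^2(m-r)\rfloor$ coordinates for which all eigenvalues of the principal submatrix $P_{YY}$ are at least $\eta^2(m-r)/m$. This is [17, Theorem 2] for the operator $P$ and the standard basis.
- **(B)** A feedforward network of $U\ge2$ linear threshold units with $W$ weights and thresholds has VC dimension at most $2W\log_2(eU)$; see [4].
- **(C)** A class of measurable $[0,1]$-valued functions of pseudo-dimension $h$ has an $\epsilon$-net of size at most $e(h+1)(2e/\epsilon)^h$ in $L^1$ of any probability measure; see [6].

## 3. THE MAIN RESULT

We consider two ranges of the width, each with its own scale $\delta=\delta(N,d)$. Here $C_0$ is a sufficiently large absolute constant.

**Range I:** $d\ge3$ and $N\ge d^{C_0d}$. We set
$$\delta=\sqrt{\frac e{2\pi d}}\;(N^2\log N)^{-1/d}.$$

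**Range II:** $d\to\infty$, $\log N/\log d\to\infty$ and $\log N/d\to0$. We set
$$\delta=\frac1\pi\sqrt{\frac{\log(d/\log N)}{2\log N}}.$$

**Theorem 3.1.** *For every sigmoidal function $\sigma$ and every $f\in\mathcal C([0,1]^d)$, there is $\Phi\in\mathcal N_\sigma(N)$ such that*
$$\|\Phi-f\|_{L^1}\le\|\Phi-f\|_{L^2}\le\tfrac12\,\bar\omega_f(2\varepsilon)\le\omega_f(2\varepsilon). \tag{3}$$
*In Range I, $\varepsilon=d^{C_0/d}\,\delta$. In Range II, $\varepsilon=(1+o(1))\,\delta$, with $o(1)$ independent of $f$ and $\sigma$.*

For a 1-Lipschitz function, (3) gives error at most $\varepsilon$. To see that this is asymptotically exact, put
$$\mathcal E_p(N,d)=\sup_{f\ 1\text{-Lipschitz}}\ \inf_{\Phi\in\mathcal N_H(N)}\|\Phi-f\|_{L^p}.$$

**Theorem 3.2.** *Let $d\to\infty$, with $N=N(d)$ in Range I or in Range II. Then*
$$\mathcal E_2(N,d)=(1+o(1))\,\delta,\qquad\big(\sqrt{2/\pi}-o(1)\big)\,\delta\le\mathcal E_1(N,d)\le(1+o(1))\,\delta.$$

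**Remark 3.3.** Unlike $B_nf$, our network depends nonlinearly on $f$ and is built from integrals of $f$. We give no bound on its weights. Some information beyond $n^d$ function values is necessary. Indeed, if $X$ has $n^d$ points, both functions $\pm\operatorname{dist}(\cdot,X)$ vanish on $X$, and a volume comparison shows that their $L^1$ norm is at least $c\sqrt d/n$.

We do not determine the exact constant in $L^1$, or the constant for widths between the two ranges.

## 4. THE PROOF OF THE MAIN RESULT

We begin with two reductions.

**Remark 4.1.** *Every $\Phi\in\mathcal N_H(N)$ is an $L^2$ limit of elements of $\mathcal N_\sigma(N)$.*

*Proof.* Absorb constant first-layer units into the biases $\theta_j$. The input of each second-layer unit takes finitely many values. A small increase of $\theta_j$ therefore makes it nowhere zero without changing $\Phi$. Now replace $H$ by $\sigma(t\,\cdot)$ in both layers. As $t\to\infty$, the networks are uniformly bounded and converge to $\Phi$ outside finitely many hyperplanes. □

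**Remark 4.2.** *A linear combination of the indicators of $J$ cells over $\mathcal A$ belongs to $\mathcal N_H(\max\{\#\mathcal A,2J\})$.*

*Proof.* In Definition 2.2 we may assume that $I$ is bounded. The vector $G=(G_1,\dots,G_r)$ takes finitely many values. Choose $\gamma$ orthogonal to none of its non-zero values, and scale it so that $w=u+\gamma\cdot G$ lies outside $I$ wherever $G\neq0$. The cell is then $\{w\in I\}$. Since $w$ takes finitely many values, its indicator is $H(w-s)-H(w-t)$ for suitable $s,t$. □

The next three lemmas show how to approximate an arbitrary union of $n$-cubes with few cells. Two hidden layers are known to fit finite data with a number of units proportional to the square root of the number of points [8, 18]. We need to fit whole cubes, gain a logarithm, and lose only a power of $d$.

In these lemmas $d\ge3$, $D=d-1$ and $n\ge d^{C_1}$, where $C_1$ is a sufficiently large absolute constant.

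**Lemma 4.3.** *Let $L$ be an integer with $n^{1/2}\le L\le n^{4/5}$. Let $q=\lceil n/L\rceil$ and $0<\eta\le1/2$. There exist a family $\mathcal A$ of at most $d^CL^D\log(1/\eta)$ half-spaces in $\mathbb R^D$, functions $\lambda_\beta\in V(\mathcal A)$ for $\beta\in[n]^D$, and a set $Z\subset[0,1)^D$ with the following property. For $y\in I_\beta$, put $\Lambda(y)=(\lambda_{\beta'}(y))_{\beta'\equiv\beta\ (\mathrm{mod}\ q)}$. Then*
$$|\Lambda(y)-\mathbf e_\beta|\le20\,n^{-1/25}\quad(y\in I_\beta\setminus Z),\qquad\int_Z\big(1+|\Lambda(y)|^4\big)\,dy\le C\eta, \tag{4}$$
*where $\mathbf e_\beta$ is the coordinate vector with index $\beta$.*

*Proof.* We work with the larger index set $[qL]^D$, which has at most $2n^D$ elements. Discarding the extra cubes and coordinates at the end preserves (4). Write $\beta=qa+t$ with $a\in[L]^D$ and $t\in[q]^D$. Put $y_{a,t}=\beta/n$ and $m=L^D$.

*Step 1: random slabs.* Take independent $g$ uniform on $[8D,16D]^D$ and $\tau$ uniform on $[0,1]$. The level sets of
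$$y\mapsto\lfloor(n/q)\,g\cdot y+\tau\rfloor$$
divide our region into slabs, using at most $17D^2L$ half-spaces. Fix $t$. Let $K(a,a')$ equal $1$ if $y_{a,t}$ and $y_{a',t}$ lie in the same slab, and $0$ otherwise. Since $g_1\ge1$, a slab contains at most $L^{D-1}$ of these nodes. Hence $0\preceq K\preceq L^{D-1}I$.

We have $\mathbb EK(a,a')=\mathbb E(1-|g\cdot(a-a')|)_+$. For $v\in\mathbb R^m$ this gives
$$v^T(\mathbb EK)v=\int_{\mathbb R}\Big(\frac{\sin\pi\xi}{\pi\xi}\Big)^2\,\mathbb E\Big|\sum_av_ae^{2\pi i\xi g\cdot a}\Big|^2d\xi.$$
If $1/4\le|\xi|\le1/2$, then $\xi g$ is uniform on a cube of side at least $2D$. That cube contains a cube of integer side with at least half its volume. By orthogonality, the inner expectation is at least $|v|^2/2$. Thus $\mathbb EK\succeq\pi^{-2}I\succeq I/10$.

*Step 2: choice of $\mathcal A$.* Put $A=\lceil40\log(6\eta^{-200d})\rceil$, and take $T=AL^{D-1}$ independent slab partitions. Their half-spaces form a family $\mathcal A$ of the required size. Let $G_t$ be the average of the $T$ matrices $K$, and let $r_t$ be the number of its eigenvalues below $1/40$.

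We use the trace method of [1]. Since $e^{-s}\le1-s/2$ on $[0,1]$, repeated use of the Golden–Thompson inequality yields
$$e^{-A/40}\,\mathbb Er_t\le\mathbb E\operatorname{tr}e^{-AG_t}\le m\,\big\|\mathbb Ee^{-K/L^{D-1}}\big\|^T\le me^{-A/20}.$$
Therefore, with probability at least $2/3$,
$$\sum_tr_t\le n^D\eta^{200d}. \tag{5}$$

One partition cuts a given $n$-cube with probability at most $16D^2/q\le\frac12n^{-1/10}$. By Hoeffding's inequality and $T\ge n^{1/2}$, the probability that some cube is cut by more than $Tn^{-1/10}$ partitions is at most $2n^D\exp(-n^{3/10}/2)<1/3$. Fix partitions for which this does not happen and (5) holds.

Let $\varphi(y)$ be the vector of all slab indicators, divided by $\sqrt T$. Then $G_t$ is the Gram matrix of the vectors $\varphi(y_{a,t})$, and
$$|\varphi(y)-\varphi(y_{a,t})|^2\le2n^{-1/10}\qquad(y\in I_{qa+t}). \tag{6}$$

*Step 3: interpolation.* Fix $t$. Let $P$ be the spectral projection of $G_t$ for $[1/40,\infty)$, and let $F$ be the matrix with rows $\varphi(y_{a,t})^T$. Put $W=G_t^{-1}PF$, with the inverse taken on the range of $P$. Then $W\varphi(y_{a,t})=P\mathbf e_a$. Also $WW^T=G_t^{-1}P$, so $\|W\|\le\sqrt{40}$.

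If $\eta\le n^{-1/200}$, then (5) gives $P=I$ for every $t$. We set $(\lambda_{qa+t})_a=W\varphi$ and $Z=\emptyset$, and (4) follows from (6).

Suppose that $\eta>n^{-1/200}$. If $r_t>\eta^9m$, set $\lambda_{qa+t}=0$ for all $a$, and include all the cubes $I_{qa+t}$ in $Z$. By (5), such cubes have total measure at most $\eta$.

For each remaining $t$, result (A) gives $Y\subset[L]^D$ with $\#Y\ge(1-4\eta)m$ and $\|P_{YY}^{-1}\|\le2\eta^{-2}$. Define
$$(\lambda_{qa+t})_{a\in Y}=P_{YY}^{-1}(W\varphi)_Y,\qquad\lambda_{qa+t}=0\quad(a\notin Y),$$
and include in $Z$ the cubes with $a\notin Y$. By (6), for every $a$ and $y\in I_{qa+t}$,
$$|\Lambda(y)-\Lambda(y_{a,t})|\le20\eta^{-2}n^{-1/20}\le20n^{-1/25}\le1.$$
For $a\in Y$ we have $\Lambda(y_{a,t})=\mathbf e_{qa+t}$, which proves the first part of (4). For $a\notin Y$ we have $|(P\mathbf e_a)_Y|\le|(I-P)\mathbf e_a|\le1$. Consequently,
$$\sum_{a\notin Y}|\Lambda(y_{a,t})|^4\le16\eta^{-8}\sum_a|(I-P)\mathbf e_a|^2=16\eta^{-8}r_t\le16\eta m.$$
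Summing over $t$ proves the second part. □

The next lemma uses Lupanov's idea of listing all patterns on blocks of logarithmic length [11]. Decompositions of this kind are also studied under the name of blocky rank; see [2].

**Lemma 4.4.** *Put $\ell=\lfloor(\log_2n)/200\rfloor$ and $B=4^\ell$. Let $S_\beta\subset[n]$ for $\beta\in[n]^D$. There are $J\le Cn/\log n$ families $(F_{j,b})_{b=1}^B$, each consisting of disjoint subsets of $[n]$, such that:*

1. *every point is covered by at most $2B$ of the families;*
2. *every $S_\beta$ is a disjoint union $\bigcup_jF_{j,b_j(\beta)}$, where $0\le b_j(\beta)\le B$ and $F_{j,0}=\emptyset$.*

*Proof.* Cover $[n]$ by at most $2n/(B\ell)$ disjoint runs, each made of $B$ blocks of $\ell$ integers. Consider one run, and identify each of its blocks with $[\ell]$. Choose independent uniformly random sets $\mu_1,\dots,\mu_B\subset[\ell]$. For every $E\subset[\ell]$, form the family whose $b$-th member is $E\triangle\mu_b$, placed in block $b$. Take $2^{\ell+1}$ copies of it. This gives $2B$ families for the run.

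For fixed $\beta$ and $E$, the number of blocks $b$ on which $S_\beta$ equals $E\triangle\mu_b$ is binomial with mean $2^\ell$. It exceeds $2^{\ell+1}$ with probability at most $\exp(-2^\ell/3)$. Since $n^D2^\ell\exp(-2^\ell/3)<1$, we can avoid all these events. For each $\beta$, the blocks with a given $E$ can then be assigned to distinct copies of the corresponding family. Finally, intersect all the sets with $[n]$. □

**Lemma 4.5.** *Let $1\le M\le(3d^2)^d$, $\exp(-n^{1/50})\le\eta\le1/2$ and $R=(Mn^d/\log n)^{1/2}$. There is a family $\mathcal A$ of at most $d^CR\log(1/\eta)$ half-spaces with the following property. For every union $S\subset[0,1)^d$ of $n$-cubes, some sum $\Psi$ of at most $CR/M$ indicators of cells over $\mathcal A$ satisfies*
$$\|\Psi-\mathbf 1_S\|_{L^2}^2\le C\eta.$$

*Proof.* Let $L=\lceil R^{1/D}\rceil$. Since $n^{1/2}\le R^{1/D}\le(3d^2n)^{3/4}$, Lemma 4.3 applies, and $R\le L^D\le2R$. Write $x=(y,z)$ with $y\in\mathbb R^D$. To the half-spaces of that lemma, add the $dn\le dR$ half-spaces $\{x_i\ge j/n\}$.

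Apply Lemma 4.4 to the sets $S_\beta=\{i:I_{(\beta,i)}\subset S\}$. Let $b(j,z)$ be the index $b$ with $\lfloor nz\rfloor\in F_{j,b}$, or $0$ if there is none. Call $j$ *active* at $z$ if $b(j,z)\ne0$. At most $2B$ indices are active at any $z$.

Choose labels $X_{j,b}$ uniform on $[3b,3b+1]$ for $b\ge1$, and uniform signs $\epsilon_{j,\beta}$, all independently. Put $X_{j,0}=0$. For $t\in[q]^D$ define
$$u_{j,t}(y)=\sum_{\beta\equiv t\ (\mathrm{mod}\ q)}\epsilon_{j,\beta}\,X_{j,b_j(\beta)}\,\lambda_\beta(y),$$
$$E_{j,t}=\Big\{(y,z):\ \lfloor ny\rfloor\equiv t\ (\mathrm{mod}\ q),\ \ b(j,z)\ne0,\ \ \big||u_{j,t}(y)|-X_{j,b(j,z)}\big|<1/B\Big\}.$$
Every function of a single $\lfloor nx_i\rfloor$ lies in $V(\mathcal A)$. Hence $E_{j,t}$ is a disjoint union of two cells, one for each sign of $u_{j,t}$. The function $\Psi=\sum_{j,t}\mathbf 1_{E_{j,t}}$ satisfies $0\le\Psi\le2B$, and the number of its cells is
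$$2Jq^D\le\frac{Cn^d}{L^D\log n}\le\frac{CR}M.$$
Fix $x=(y,z)$ with $y\in I_\beta$ and $\beta\equiv t$.

*Case $y\notin Z$.* Given the labels, $u_{j,t}(y)-\epsilon_{j,\beta}X_{j,b_j(\beta)}$ is a sum of independent signs whose coefficient vector has norm at most $80Bn^{-1/25}$. Since $B\le n^{1/100}$, Hoeffding's inequality shows that its modulus is less than $1/B$, except with probability $2\exp(-cn^{1/25})$.

Suppose that no active $j$ is exceptional. For fixed $j$, the labels are at least 2 apart, so an active $j$ has $x\in E_{j,t}$ exactly when $b_j(\beta)=b(j,z)$. Lemma 4.4 then gives $\Psi(x)=\mathbf 1_S(x)$. Therefore
$$\mathbb E|\Psi(x)-\mathbf 1_S(x)|^2\le CB^3\exp(-cn^{1/25})\le\eta.$$

*Case $y\in Z$.* For an active $j$, the coefficient of $X_{j,b(j,z)}$ in $u_{j,t}(y)$ is
$$\Theta_j=\sum_{\beta'\equiv t,\ b_j(\beta')=b(j,z)}\epsilon_{j,\beta'}\lambda_{\beta'}(y).$$
The unions in Lemma 4.4 are disjoint, so each $\beta'$ occurs here for at most one active $j$. Thus $\sum_j\mathbb E\Theta_j^2\le|\Lambda(y)|^2$.

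Condition on everything except $X_{j,b(j,z)}$. If $|\Theta_j|\le1/2$, the event $x\in E_{j,t}$ confines this label to two intervals, each of length at most $4/B$. Hence
$$\mathbb P(x\in E_{j,t})\le8/B+4\,\mathbb E\Theta_j^2,\qquad\mathbb E\Psi(x)\le16+4|\Lambda(y)|^2.$$
These events are independent for different $j$, so
$$\mathbb E\Psi(x)^2\le\mathbb E\Psi(x)+(\mathbb E\Psi(x))^2\le C\big(1+|\Lambda(y)|^4\big).$$

Integrating the two cases and using (4), we get $\mathbb E\|\Psi-\mathbf 1_S\|_{L^2}^2\le C\eta$. Some choice of labels and signs satisfies this bound. □

We now use Lemma 4.5 to store local Fourier coefficients.

**Lemma 4.6.** *Let $d\ge3$, $n=2^J\ge d^{3C_1}$ and $d^2\le k\le2d^2$. Put*
$$Q=\#\{\nu\in\mathbb Z_{\ge0}^d:|\nu|<k\},\qquad R=(Qn^d/\log n)^{1/2}.$$
*For every 1-Lipschitz $f$, there is a step-function network $\Phi$ of width at most $d^{C_2}R$, with $C_2$ absolute, such that*
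$$\|\Phi-f\|_{L^2}\le\frac1{\pi kn}+\frac C{d^3n}.$$

*Proof.* We have $Q\le(3d^2)^d\le n^{d/6}$, which implies $Qn\le R$. The functions
$$\psi_\nu(x)=\prod_{i:\,\nu_i\ne0}\sqrt2\cos(\pi\nu_i\{nx_i\}),$$
where $\{\cdot\}$ is the fractional part, form an orthonormal basis on each $n$-cube with normalized measure. Write $f=\sum_\nu c_\nu\psi_\nu$, with $c_\nu$ constant on $n$-cubes. Parseval's identity for the gradient gives $\pi^2\sum_\nu|\nu|^2c_\nu^2\le n^{-2}$ pointwise. Hence
$$\Big\|f-\sum_{|\nu|<k}c_\nu\psi_\nu\Big\|_{L^2}\le\frac1{\pi kn}.$$
We modify this sum in three steps. Each step adds at most $C/(d^3n)$ to the error.

*Step 1: the basis functions.* Apply independent random roundings to all factors of all $\psi_\nu$ with $0<|\nu|<k$, and call the products $\tilde\psi_\nu$. By (2), $\mathbb E\tilde\psi_\nu=\psi_\nu$ and $|\tilde\psi_\nu|\le2^d$. On each cube, the expected mean square of $\tilde\psi_\nu-\psi_\nu$ is at most $(1+9d^{-8})^d-1\le Cd^{-7}$. By independence, we can fix the roundings so that
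$$\Big\|\sum_{0<|\nu|<k}c_\nu(\tilde\psi_\nu-\psi_\nu)\Big\|_{L^2}\le\frac C{d^3n}.$$

The value of $\tilde\psi_\nu$ is determined by three integers: the number of zero factors, the number of negative factors, and the sum of the grid exponents of the non-zero factors. Each is a sum of univariate step functions and takes at most $d^C$ values. So $\tilde\psi_\nu$ is a combination of at most $d^C$ pure cells over at most $d^Cn$ coordinate half-spaces. All $\nu$ together require at most $d^CQn\le d^CR$ half-spaces.

*Step 2: the coefficients with $\nu\ne0$.* Let $p=\lceil\log_2(d^32^dQ)\rceil\le Cd^2$. Since $|nc_\nu|<1/2$, binary expansion gives unions $S_{\nu,i}$ of $n$-cubes such that
$$\Big|nc_\nu+\frac12-\sum_{i=1}^p2^{-i}\mathbf 1_{S_{\nu,i}}\Big|\le2^{-p}.$$
Apply Lemma 4.5 with $M=Q$ and $\eta=4^{-p}$. One family of at most $d^CR$ half-spaces serves all the sets $S_{\nu,i}$. We obtain combinations $\tilde c_\nu$ of at most $d^CR/Q$ cells with $\|\tilde c_\nu-c_\nu\|_{L^2}\le C2^{-p}/n$.

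Thus $\sum_{0<|\nu|<k}\tilde c_\nu\tilde\psi_\nu$ is a combination of at most $d^CR$ cells. The added error is at most $CQ2^d2^{-p}/n\le C/(d^3n)$.

*Step 3: the coefficient $c_0$.* On each $2^j$-cube, let $f_j$ be the mean of $f$, rounded down to a multiple of $d^{-3}2^{-j}$. Then $|c_0-f_J|\le1/(d^3n)$. For $j_0=\lfloor J/3\rfloor$, the function $f_{j_0}$ is a combination of at most $n^{d/3}\le R$ pure cells over at most $dn$ half-spaces.

Let $j_0<j\le J$. The difference $f_j-f_{j-1}$ is bounded by $Cd\,2^{-j}$ and has at most $Cd^4$ level sets, each a union of $2^j$-cubes. Approximate these sets by Lemma 4.5, with $2^j\ge n^{1/3}$ in place of $n$, with $M=1$, and with $\sqrt\eta=d^{-8}4^{j-J}$. The error at level $j$ is at most $Cd^{-3}2^{j-J}/n$, and these errors sum to at most $C/(d^3n)$. The total number of half-spaces and cells is at most
$$d^C\sum_{j_0<j\le J}(J-j+1)\,(2^{jd}/J)^{1/2}\le d^CR.$$
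Remark 4.2 completes the proof. □

For Range II we use one global expansion, truncated as in [7], and split each frequency between the two layers.

**Lemma 4.7.** *Let $d\ge3$, and let $s$ be an integer with $1\le s\le d$. For every 1-Lipschitz $f$, there is a step-function network $\Phi$ of width at most $d^C(3ed/s)^s$ such that*
$$\|\Phi-f\|_{L^2}\le\frac1{\pi\sqrt{2s}}+\frac C{d^4}.$$

*Proof.* Extend $f$ evenly in each variable to $[-1,1]^d$. Until the last sentence, norms refer to normalized measure on this cube. We have $f=\sum_{\nu\in\mathbb Z^d}c_\nu\cos(\pi\nu\cdot x)$ with $\pi^2\sum|\nu|^2c_\nu^2\le1$. The part $P$ with $|\nu|^2\le2s$ is even in each variable, and $\|f-P\|_{L^2}\le1/(\pi\sqrt{2s})$.

Let $\Gamma$ consist of the vectors $\mu+j\mathbf e_i$ with $\mu\in\mathbb Z^d$, $|\mu|^2\le s$, $j\in\mathbb Z$ and $|j|\le2s$. Since $\sum_i|\mu_i|\le|\mu|^2$,
$$\#\Gamma\le5d^2\binom{2d+s}s\le5d^2(3ed/s)^s.$$
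Every $\nu$ with $|\nu|^2\le2s$ is a sum of two elements of $\Gamma$: cut it just before the first index, if any, at which the partial sum of squares exceeds $s$.

List the functions $\cos(\pi\mu\cdot x)$ and $\sin(\pi\mu\cdot x)$, $\mu\in\Gamma$, as $\phi_1,\dots,\phi_K$. Their Gram matrix has norm at most 1. The addition formula gives
$$P=c_0+\sum_{a,b}c_{ab}\phi_a\phi_b,\qquad\sum_{a,b}c_{ab}^2\le1.$$

Using mutually independent random roundings, define
$$\phi_a'=\rho_a'(\phi_a),\qquad\phi_b''=\rho_b''(\phi_b),\qquad u_b=\sum_ac_{ab}\phi_a',\qquad\tilde u_b=r_b\,\rho_b(u_b/r_b),$$
where $r_b^2=\sum_ac_{ab}^2$ and terms with $r_b=0$ are omitted. Note that $\mathbb E\|u_b\|_{L^2}^2\le2r_b^2$. For $\Phi=c_0+\sum_b\tilde u_b\phi_b''$ we have
$$\Phi-P=\sum_b(\tilde u_b-u_b)\phi_b''+\sum_bu_b(\phi_b''-\phi_b)+\sum_a(\phi_a'-\phi_a)\sum_bc_{ab}\phi_b.$$
In each of the three sums, the terms are centred and independent when the other roundings are fixed. By (2), each sum has expected squared norm at most $Cd^{-8}$. Fix roundings with $\|\Phi-P\|_{L^2}\le Cd^{-4}$.

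Each $\phi_a'$ and $\phi_b''$ is a step function of one linear form with at most $d^C$ jumps. Since $|u_b|\le2\sqrt K\,r_b$ and $\log K\le Cd$, each $\tilde u_b\phi_b''$ is a combination of at most $d^C$ cells $\{\phi_b''=t,\ u_b\in I\}$. By Remark 4.2, $\Phi$ has width at most $d^CK$. Finally, choose the orthant on which the mean square of $\Phi-f$ is smallest, and reflect it onto $[0,1]^d$. □

*Proof of Theorem 3.1.* First let $f$ be 1-Lipschitz.

In Range I, define $h$ by
$$e\,v_d(h/2)^d=d^{-2C_2-1}N^2\log N,$$
and choose $n=2^J$ with $k=h/n\in[d^2,2d^2)$. Since $v_d\le2^d$, we have $n\ge d^{-C}N^{2/d}$. For large $C_0$ this gives $n\ge N^{1/d}\ge d^{3C_1}$. Comparing volumes,
$$Q\le2^{-d}v_d(k+\sqrt d)^d\le e\,v_d(k/2)^d.$$
As $\log n\ge(\log N)/d$, the width $d^{C_2}R$ in Lemma 4.6 is at most $N$. The error is at most
$$\frac{1+C/d}{\pi h}\le d^{C/d}\,\frac{v_d^{1/d}}{2\pi}\,(N^2\log N)^{-1/d}<d^{C_0/d}\delta.$$

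In Range II, put
$$s_0=\frac{2\log N}{\log(d/\log N)},\qquad\text{so that}\qquad\delta=\frac1{\pi\sqrt{s_0}}. \tag{7}$$
Then $s_0\to\infty$, $s_0/d\to0$ and $s_0\log(d/s_0)=(2+o(1))\log N$. For fixed $\theta\in(0,1)$, take $s=\lfloor(1-\theta)s_0/2\rfloor$ in Lemma 4.7. The width is at most $N^{1-\theta+o(1)}$, and the error is at most $(1+o(1))(1-\theta)^{-1/2}\delta$. Now let $\theta$ tend to zero sufficiently slowly.

By Remark 4.1 and scaling, in both ranges every $\lambda$-Lipschitz function is within $\lambda\varepsilon$ of an element of $\mathcal N_\sigma(N)$. This includes $\lambda=0$, since constants are networks.

For a continuous $f$, we use the classical intermediate approximation by Lipschitz functions. Let $a+\lambda t$ be a supporting line of $\bar\omega_f$ at $t=2\varepsilon$, and put
$$g(x)=\frac a2+\min_y\big(f(y)+\lambda|x-y|\big).$$
Then $g$ is $\lambda$-Lipschitz. Since $\omega_f(t)\le a+\lambda t$, we have $|f-g|\le a/2$. Approximating $g$ gives an error of at most $a/2+\lambda\varepsilon=\frac12\bar\omega_f(2\varepsilon)$, which proves (3). □

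## 5. EXAMPLE: THE STEP FUNCTION

We now take $\sigma=H$ and prove Theorem 3.2. Lower bounds through the pseudo-dimension go back to Maiorov and Ratsaby [13]; see also [5] for related entropy bounds in high dimension. To keep the exact constant, we use Gaussian fields whose gradient has nearly constant length.

**Lemma 5.1.** *Let $d\to\infty$. For each $d$, let $\kappa>0$, let $\mathcal F$ be a class of measurable functions on $[0,1]^d$ of pseudo-dimension at most $h$, where $h\ge1$, and let $\varphi$ be a smooth map from $\mathbb R^d$ to the unit sphere of a Euclidean space. Assume that, with integrals over $[0,1]^d$:*

1. $\big\|\int\varphi\varphi^T\big\|=o(1/h)$;
2. $\sup_x\|\varphi'(x)\|=o(\kappa)$ *and* $\int(\|\varphi'\|_{HS}-\kappa)_+=o(\kappa)$;
3. $\|\varphi'(x)-\varphi'(y)\|\le\lambda|x-y|$ *with* $\lambda=o(\kappa^2/\sqrt d)$.

*Put $\gamma_1=\sqrt{2/\pi}$ and $\gamma_2=1$. Then for each $p\in\{1,2\}$ there is a 1-Lipschitz function whose $L^p$ distance from $\mathcal F$ is at least $(\gamma_p-o(1))/\kappa$.*

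*Proof.* Let $P(x)=g\cdot\varphi(x)$, where $g$ is a standard Gaussian vector. Each $P(x)$ is standard normal. Fix a small $\epsilon>0$. A superscript $B$ will denote truncation to $[-B,B]$. Choose $B=B(\epsilon)$ with $\mathbb E\|P-P^B\|_{L^2}^2\le\epsilon^2$.

*Step 1: a Lipschitz function close to $P$.* We have $\mathbb E|\nabla P(x)|\le\|\varphi'(x)\|_{HS}$. The Gaussian Poincaré inequality gives $\operatorname{Var}|\nabla P(x)|\le\|\varphi'(x)\|^2$. By assumption 2,
$$\int\mathbb E(|\nabla P|-\kappa)_+=o(\kappa).$$

Put $r=2B/\kappa$. For fixed $x$, consider the Gaussian process $g\cdot(\varphi'(x+y)-\varphi'(x))v$, indexed by $|y|\le r$ and $|v|\le1$. Its increments have standard deviation at most $\lambda|y-\tilde y|+\lambda r|v-\tilde v|$. Compare it with $\sqrt2\lambda(Z\cdot y+r\tilde Z\cdot v)$, where $Z,\tilde Z$ are independent standard Gaussian vectors in $\mathbb R^d$. The Sudakov–Fernique inequality gives
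$$\mathbb E\sup_{|y|\le r}|\nabla P(x+y)-\nabla P(x)|\le3\lambda r\sqrt d=o(\kappa).$$
Hence the set
$$\Omega=\Big\{x\in[0,1]^d:\ \sup_{|y|\le r}|\nabla P(x+y)|\le(1+\epsilon)\kappa\Big\}$$
has expected measure $1-o(1)$.

The function $P^B$ is $(1+\epsilon)\kappa$-Lipschitz on $\Omega$. For points at distance at most $r$, this follows from the gradient bound. For other pairs it follows from $2B=\kappa r$. Extend $P^B|_\Omega$ to the cube with the same Lipschitz constant, and truncate. The resulting function $F$ satisfies $|F|\le B$ and
$$\|F-P\|_{L^2}\le\Delta:=\|P-P^B\|_{L^2}+2B(1-\operatorname{vol}\Omega)^{1/2}.$$
For large $d$, we have $(\mathbb E\Delta^2)^{1/2}\le2\epsilon$.

*Step 2: the distance from $\mathcal F$.* Truncation does not increase the pseudo-dimension. By (C), the class $\mathcal F^B$ has an $\epsilon$-net $\mathcal G$ in $L^2$, consisting of functions bounded by $B$, with $\log\#\mathcal G\le C(\epsilon)h$.

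Let $\vartheta(t)=t^2$ if $p=2$, and $\vartheta(t)=\sqrt{t^2+\epsilon^2}-\epsilon$ if $p=1$. Then $|t|^p-\epsilon\le\vartheta(t)\le|t|^p$. By convexity,
$$\|P-u\|_{L^p}^p\ge\int\vartheta(P)-\int\vartheta'(P)\,u\qquad(u\in\mathcal G).$$
The last integral is an odd function of $g$, with Lipschitz constant at most $(2B/\epsilon)\|\int\varphi\varphi^T\|^{1/2}$. By Gaussian concentration and assumption 1, its expected maximum over $\mathcal G$ tends to zero. So for large $d$,
$$\mathbb E\min_{u\in\mathcal G}\|P-u\|_{L^p}^p\ge\gamma_p^p-2\epsilon.$$
By Minkowski's inequality, some realization satisfies
$$\min_{u\in\mathcal G}\|P-u\|_{L^p}-\Delta\ge(\gamma_p^p-2\epsilon)^{1/p}-3\epsilon.$$
Since $|F|\le B$, truncating an approximant cannot increase its distance from $F$. Thus the distance from $F$ to $\mathcal F$ is at least $(\gamma_p^p-2\epsilon)^{1/p}-4\epsilon$.

Apply this conclusion to the class $(1+\epsilon)\kappa\mathcal F$, which has the same pseudo-dimension. Divide by $(1+\epsilon)\kappa$, and let $\epsilon$ tend to zero sufficiently slowly. □

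*Proof of Theorem 3.2.* The upper bounds follow from Theorem 3.1. In both ranges $N\ge d$ for large $d$. Subgraphs of elements of $\mathcal N_H(N)$ are computed by a threshold network with $2N+1$ units and at most $CN^2$ parameters. By (B), we may use Lemma 5.1 with $h=CN^2\log N$.

*Range I.* Define $k$ by $v_dk^d=dN^2\log N$, so that $k\ge d^2$. Put $\kappa=2\pi k$. Let $Q$ be the number of $\nu\in\mathbb Z^d$ with $|\nu|\le k$. Then $Q\ge v_d(k-\sqrt d)^d\ge c\,v_dk^d$. Take
$$\varphi(x)=Q^{-1/2}\big(\cos(2\pi\nu\cdot x),\ \sin(2\pi\nu\cdot x)\big)_{|\nu|\le k}.$$
Orthogonality gives $\|\int\varphi\varphi^T\|=1/Q=o(1/h)$. Clearly $\|\varphi'\|_{HS}\le\kappa$. The frequencies are invariant under permutations and sign changes of the coordinates, so $\|\varphi'\|\le\kappa/\sqrt d$.

For a unit vector $v$, Jensen's inequality on the unit cubes centred at the points $\nu$ gives
$$\frac1Q\sum_{|\nu|\le k}(\nu\cdot v)^4\le\frac1Q\int_{|\xi|\le k+\sqrt d}(\xi\cdot v)^4\,d\xi=\frac{3v_d(k+\sqrt d)^{d+4}}{Q\,d(d+2)}\le\frac{Ck^4}{d^2}.$$
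Hence assumption 3 holds with $\lambda=C\kappa^2/d$. Since $1/\kappa=(1+o(1))\delta$, Lemma 5.1 gives both lower bounds.

*Range II.* Fix $\theta>0$. With $s_0$ from (7), put $s=\lceil(1+\theta)s_0\rceil$, $b=\lfloor d/s\rfloor$ and $\kappa=\pi\sqrt s$. Both $s$ and $b$ tend to infinity. Fix a smooth function $\chi$ with $\chi(0)=1$ and $\chi=0$ on $[1/2,\infty)$. For $y\in\mathbb R^b$ set
$$v(y)=\sqrt{2/b}\,(\cos\pi y_j)_{j=1}^b,\qquad w(y)=\frac{(v,\chi(|v|^2))}{|(v,\chi(|v|^2))|}\in\mathbb R^{b+1}.$$
The denominator is bounded below by an absolute constant. Therefore $\|w'\|,\|w''\|\le C/\sqrt b$ and $\|w'\|_{HS}\le C$. Choose $s$ disjoint blocks $x^{(1)},\dots,x^{(s)}$ of $b$ coordinates, and let
$$\varphi(x)=w(x^{(1)})\otimes\dots\otimes w(x^{(s)}).$$

The reflections $y_j\mapsto1-y_j$ show that $\int ww^T$ is diagonal. By symmetry, its first $b$ entries are at most $1/b$. The last is at most $\operatorname{vol}\{|v|^2<1/2\}\le2/b$, by Chebyshev's inequality. So
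$$\Big\|\int\varphi\varphi^T\Big\|\le(2/b)^s=N^{-2-2\theta+o(1)},$$
which gives assumption 1.

The first derivatives of $w$ are orthogonal to $w$. Hence $\|\varphi'\|\le C/\sqrt b$ and $\|\varphi'\|_{HS}^2=\sum_i\|w'(x^{(i)})\|_{HS}^2$. By the law of large numbers, $|v|^2\to1$ and $\|v'\|_{HS}^2\to\pi^2$ in measure. Where $|v|^2>1/2$, we have $\|w'\|_{HS}\le\|v'\|_{HS}/|v|$. It follows that $\int(\|w'\|_{HS}^2-\pi^2)_+\to0$, and so
$$\int(\|\varphi'\|_{HS}-\kappa)_+\le\frac s\kappa\int(\|w'\|_{HS}^2-\pi^2)_+=o(\kappa).$$
This gives assumption 2.

Finally, differentiate $\varphi$ twice along a unit vector $\xi$. The terms in which one factor is differentiated twice have total norm at most $\sum_iC|\xi^{(i)}|^2/\sqrt b\le C/\sqrt b$. The terms belonging to different pairs of factors are orthogonal, so their sum has norm at most $C/b$. By polarization, we may take $\lambda=C/\sqrt b$. Since $\kappa^2/\sqrt d\ge c\sqrt{s/b}$, assumption 3 holds.

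Now $1/\kappa=(1+o(1))(1+\theta)^{-1/2}\delta$. As $\theta$ is arbitrary, Lemma 5.1 completes the proof. □

**Remark 5.2.** After an increase of $C_0$, Theorem 3.2 also holds for ReLU networks of width $N$ with any fixed number of hidden layers, at least two. For the upper bound, the sigmoidal function $t_+-(t-1)_+$ uses two ReLU units, halving $N$ changes $\delta$ by a factor $1+o(1)$, and further layers can pass on the output unchanged. For the lower bound, a ReLU network of fixed depth with $W$ parameters has pseudo-dimension $O(W\log W)$ by [3]. Thus, in both ranges, a fixed number of additional layers does not improve even the leading constant of the $L^2$ error.

**Remark 5.3.** The condition $d\ge3$ in Range I is necessary. A network in $\mathcal N_H(N)$ has at most $N+1$ constant pieces on each line (see [10]), so its $L^1$ distance from $f(x)=x_1$ is at least $c/N$.

For $d\le2$ and large $N$, estimate (3) holds with the matching value $\varepsilon=C/N$. Indeed, each difference $f_j-f_{j-1}$ from Step 3 of Lemma 4.6 then has a bounded number of level sets. Each level set is a disjoint union of at most $2^j$ pure cells, one for each row of the grid. Hence $f_J$ is a network of width $O(2^J)$ with error $O(2^{-J})$, and the last part of the proof of Theorem 3.1 applies.
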